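\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\ket}[1]{\left|#1\right>}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Run-length learning at the quantum limit: optimal sample complexity with a single counter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Single-shot measurement learning (SSML) learns a pure state with a controller that remembers one integer, the length of the current run of successes. It keeps its unitary after a success, perturbs it after a failure, and stops after $M_H$ successes in a row. We prove that, once the perturbation is redesigned, this architecture is sample-optimal in both the infidelity $\varepsilon$ and the dimension $d$. If a failure reports which detector fired, $O(d/\varepsilon)$ copies suffice on average, which is the no-cloning limit up to an absolute constant. If each copy yields one bit, $O(d^2/\varepsilon)$ copies suffice, which is optimal even among one-bit learners with unlimited memory. Both bounds hold for every input state and all $\varepsilon\le 1/\ln^2 d$, with no assumption on the trajectory. Label noise of unknown small rate $q$ multiplies them by $e^{O(qM_H)}$, so the known feasibility threshold $qM_H\sim1$ is attained. The perturbation supplies a sense of direction without memory: its mean generator has a dark state that winds around the fiducial state on a logarithmic spiral.
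\end{abstract}

\maketitle

%--------------------------------------------------
\section{Introduction}\label{sec:intro}
%--------------------------------------------------

No measurement on $N$ copies of a uniformly random pure state in dimension $d$ can achieve mean infidelity below $(d-1)/(N+d)$~\cite{Bruss1999}, a limit that is equivalent to the limit on asymptotic cloning~\cite{Bae2006}. Single-copy measurements attain it up to a constant if their outcomes are accumulated and processed~\cite{Kueng2017,Guta2020}. For a feedback loop that runs in hardware, it is natural to ask how much of this classical machinery is needed.

Single-shot measurement learning (SSML) dispenses with nearly all of it~\cite{Lee2018,Lee2021}. Each copy passes through a tunable unitary and is tested against a fiducial state. A success increments a counter. A failure clears the counter and triggers a random kick, whose size depends on the run that has just ended. Learning stops when the counter reaches $M_H$. The controller has no clock and does not remember its previous kick, so it cannot tell whether that kick helped. Nevertheless, qubit simulations and experiments show an infidelity close to $O(N^{-1})$.

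Bang~\cite{Bang2026} recast SSML as a stopping-time problem and proposed that it reaches the quantum limit, with the dimension entering through a prefactor $\mathsf K(d)$. The bound given there has leading term $\mathsf K(d)M_H\ln M_H$. It leaves $\mathsf K(d)$ and the initial search time undetermined, and it assumes that the trajectory stays in a high-fidelity set once it has entered. Its derivation also counts the kicks that reduce the error without charging for those that increase it. The same work shows that label noise of rate $q$ forces a halting time exponential in $qM_H$, but gives no learner that works up to this threshold. The central question has thus remained open: can a run-length counter replace an estimator at no cost in copies?

Other adaptive methods do not answer it, because they keep more information. Self-guided tomography compares pairs of settings and follows a gain schedule; Ferrie conjectured that self-learning methods could reach $O(d/N)$~\cite{Ferrie2014}. Low-regret tomography uses two-outcome measurements together with weighted least squares~\cite{Lumbreras2024}, and reaches infidelity $O(d^3\log N/N)$ in Ref.~\cite{Lumbreras2026}. The optimal dimension dependence for that problem, including a fixed-budget lower bound $\Omega(d^2/N)$, is reported in Ref.~\cite{Senge2026}.

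We show that the counter is enough. We keep the measurement, the freezing on success, the counter and the halting rule of SSML, and change only the law of the kick. The learner then halts with mean infidelity $O(\varepsilon)$ after $O(d/\varepsilon)$ copies if failures are labelled, and after $O(d^2/\varepsilon)$ copies if they are not ({\bf Theorem~\ref{thm:main}}). Both rates are optimal for their measurement models, and both persist under noise as long as $qM_H=O(1)$. With labelled failures, one rule serves all accuracies and all small noise rates.

The construction borrows several ideas. The function $p^{1/2+i}$ of a cost $p$ appears in extremum seeking, where it multiplies a time-periodic dither~\cite{Suttner2017,Grushkovskaya2018}. Accumulation in a dark state is familiar from laser cooling~\cite{Aspect1988}, and our use of failure labels resembles Oja's rule~\cite{Oja1982}. The proof corrects a Lyapunov function in the manner of stochastic averaging and hypocoercivity~\cite{Kushner1984,Villani2009}. The new ingredients are a kick that needs neither a dither clock nor a stored direction, and a drift estimate for it that is global and sharp in $d$.

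%--------------------------------------------------
\section{Run-length learners and notation}\label{sec:alg}
%--------------------------------------------------

\subsection{Physical setting and admissible updates}

Let $\ket\psi\in\mathbb C^d$ be unknown and put $n:=d-1$. We take $d\ge4$; a qubit or qutrit is covered by adding unused levels. Each copy is transformed into $\ket\chi:=\hat U\ket\psi$ and measured in a fixed basis $\{\ket f,\ket{f_1},\dots,\ket{f_n}\}$. The outcome $f$ is a success, and $\epsilon:=1-|\braket f\chi|^2$ is the infidelity of the estimate $\hat U^\dagger\ket f$. In the \emph{labelled} model, a failure reveals its index $k$. In the \emph{one-bit} model, it does not.

Independently for each copy, a success is recorded as a failure with probability $q\le1/4$, in which case it receives a uniformly random label. A failure is recorded as a success with probability $q'\le1/4$. The two noise models of Ref.~\cite{Bang2026} are $q'=q$ and $q'=0$. The probability of a recorded failure is
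\begin{equation}
\tilde\epsilon:=q+(1-q-q')\epsilon\ \ge\ \epsilon/2 .
\label{eq:rec}
\end{equation}

\begin{definition}[Run-length learner]\label{def:learner}
A run-length learner leaves $\hat U$ unchanged after a recorded success. After a recorded failure that ends a run of $L\ge0$ successes, it sets $\hat U\leftarrow\hat B\hat U$. The kick $\hat B$ is a freshly drawn unitary whose law depends on the record only through $L$ and, if available, the label of that failure. The learner halts after $M_H$ consecutive recorded successes. We write $T$ for the number of copies used and $\epsilon_T$ for the final infidelity.
\end{definition}

This is the form of update simulated in Ref.~\cite{Bang2026}. The kick may not depend on $\hat U$, so the controller cannot read back data hidden in its control parameters.

\subsection{Three levels and a reservoir}

Put $\omega:=e^{2\pi i/n}$, $\ket{e_0}:=\ket f$, and $\ket{e_j}:=n^{-1/2}\sum_k\omega^{(j-1)k}\ket{f_k}$ for $1\le j\le n$. We call the span of $\ket{e_3},\dots,\ket{e_n}$ the \emph{reservoir} and write
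\begin{equation}
\ket\chi=a\ket{e_0}+u\ket{e_1}+z\ket{e_2}+\ket w,\qquad \epsilon=|u|^2+|z|^2+|w|^2,
\end{equation}
with $\ket w$ in the reservoir. Let $|\tilde f_k\rangle$ be the normalized projection of $\ket{f_k}$ onto the reservoir.

\subsection{Update rule}

The rule contains a sufficiently small absolute constant $\kappa>0$. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive, absolute and \emph{independent of $\kappa$}, while $c_\kappa$ and $C_\kappa$ depend on $\kappa$ only. We assume $M_H\ge\ln d$ and $q\le\kappa^5$, and set
\begin{equation}
\varepsilon:=\frac{\ln d}{M_H},\qquad v_0:=\kappa^5\varepsilon,\qquad v:=v_0+q\le2\kappa^5,\qquad \sigma:=\tfrac12+i .
\end{equation}
We treat three versions of the rule together:
\begin{center}
\begin{tabular}{c@{\qquad}l@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
Rule & Model & $h$ & $\mu$ & $\alpha$\\
\hline
A & labelled & $\kappa^8/n$ & $\kappa^4$ & $0$\\
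B & one-bit & $\kappa^8/(n\ln d)$ & $0$ & $0$\\
C & one-bit & $\kappa^8/n$ & $0$ & $1/2$\\
\hline
\end{tabular}
\end{center}
In each case $\nu:=1/n+\mu$. For $\lambda\in\mathbb C$, let $g_\lambda(\ell):=\prod_{j=1}^{\ell}(1-\lambda/j)$. For Rules A and B put $\tilde g_\lambda:=g_\lambda$. For Rule C put $\tilde g_\lambda(\ell):=\E\,g_\lambda(\min\{\ell,L'\})$, where $\Prob(L'\ge j)=(1-v_0)^j$. A run length $L$ determines
\begin{equation}
t_0:=hv_0^\alpha\,\tilde g_{-\alpha}(L),\qquad
t_1:=hv_0^\alpha\kappa\,\tilde g_{\sigma-\alpha}(L),\qquad
t_2:=hv_0^\alpha\kappa^2\,\tilde g_{1-\alpha}(L),
\end{equation}
and hence a Hermitian operator that vanishes on the reservoir and acts on $(a,u,z)$ as
\begin{equation}
\hat G_L:=\begin{pmatrix}t_2&-\bar t_1&-\bar t_1\\-t_1&t_0&t_0\\-t_1&t_0&0\end{pmatrix}.
\label{eq:G}
\end{equation}

The learner starts from a Haar-random $\hat U$. After each recorded failure it applies one of four moves, chosen uniformly at random.
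\begin{itemize}
\item[{\bf S}] {\em Steer.}---Apply $e^{-i\hat G_L}$.
\item[{\bf D}] {\em Drain.}---Rotate the plane of $\ket{e_2}$ and $\ket{e_3}$ so that $z\mapsto(1-t_0)z+\sqrt{2t_0-t_0^2}\,\braket{e_3}{w}$.
\item[{\bf P}] {\em Pump.}---Given the label $k$, rotate the plane of $\ket{e_1}$ and $|\tilde f_k\rangle$ so that $u\mapsto u\cos\eta+\braket{\tilde f_k}{w}\sin\eta$, where $\eta:=\arcsin(\mu h\sqrt{n-2})$. For Rules B and C this is the identity.
\item[{\bf R}] {\em Restart.}---If $L=0$, apply a Haar-random unitary with probability $\pi_R:=\kappa^3\nu hv_0^\alpha/\ln d$. Otherwise do nothing.
\end{itemize}
Every move is followed by a Haar-random unitary on the reservoir. Thus, conditionally on $(a,u,z)$ and on the earlier record, $\ket w$ is uniform on its sphere at the start of each run. All one-step expectations below are conditional on these data.

\begin{remark}[What the rules know]
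No rule depends on $q$ or $q'$. Rules A and B do not depend on $M_H$ either. For them $|t_1|$ has order $(L+1)^{-1/2}$, as in the original SSML, while the phase of $t_1$ turns like $-\ln(L+1)$.
\end{remark}

%--------------------------------------------------
\section{Stopping-time formulation and performance criteria}\label{sec:stopping}
%--------------------------------------------------

\subsection{Accuracy at halting under repeated attempts}

A learner makes many attempts at a long run, and a certificate must account for all of them. The following bound does so, and reduces accuracy to an estimate of $\E[T]$.

\begin{lemma}[Certificate for the whole trajectory]\label{lem:cert}
Every run-length learner satisfies, for all $\epsilon_0>0$,
\begin{equation}
\Prob(T<\infty,\ \epsilon_T\ge\epsilon_0)\le\frac{\E[T]}{M_H}\,e^{-\epsilon_0M_H/4}.
\end{equation}
\end{lemma}

\begin{proof}---A run is terminal with probability $(1-\tilde\epsilon)^{M_H}$. Its mean cost is $\sum_{j=0}^{M_H-1}(1-\tilde\epsilon)^j\ge M_H(1-\tilde\epsilon)^{M_H/2}$ copies, by the arithmetic--geometric mean inequality. If $\epsilon\ge\epsilon_0$, Eq.~(\ref{eq:rec}) bounds the ratio of the two by $e^{-\epsilon_0M_H/4}/M_H$. Sum over all such runs.
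\end{proof}

\subsection{The benchmark: learners with unlimited memory}

We next record the rates to be matched. The argument is the standard Fisher-information one~\cite{Gill2000}, adapted to a random stopping time.

\begin{proposition}[Sequential lower bound]\label{prop:lower}
Suppose that a learner measures noiseless copies one at a time, with adaptively chosen measurements of at most $K$ outcomes, and stops at an adaptively chosen time $T$. If its estimate has mean infidelity at most $\epsilon_0\le10^{-3}$ for every $\ket\psi$, then
\begin{equation}
\sup_\psi\E_\psi[T]\ge\frac{(d-1)^2}{100\,\min\{K,d\}\,\epsilon_0}.
\end{equation}
\end{proposition}

\begin{proof}---Assume that the supremum $T_*$ is finite. Consider $\ket{\psi_\vartheta}=\sqrt{1-|\vartheta|^2}\ket{e_0}+\sum_j\vartheta_j\ket{e_j}$ for real $|\vartheta_j|\le1/(2\sqrt n)$. The Jacobian of this map has squared norm at most $4/3$. An effect $\hat E$ with probability $p_E(\vartheta)$ therefore obeys $|\nabla p_E|^2\le\frac{16}3\|\hat E\psi_\vartheta\|^2\le\frac{16}3\|\hat E\|\,p_E$. Since $\sum_E\|\hat E\|\le\min\{K,d\}$, each measurement has Fisher information of trace at most $I:=\frac{16}3\min\{K,d\}$. By the chain rule, the record up to time $\min\{T,N\}$ has information of trace at most $IT_*$.

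Give the $\vartheta_j$ independent priors proportional to $\cos^2(\pi\sqrt n\,\vartheta_j)$, each of information $4\pi^2n$. The van Trees inequality~\cite{Gill1995} bounds the Bayes squared error of a coordinate from below by the reciprocal of the sum of its prior information and its mean data information. Sum over coordinates, use the Cauchy--Schwarz inequality, and let $N\to\infty$. Every bounded estimator then satisfies
\[
\E|\hat\vartheta-\vartheta|^2\ge\frac{n^2}{IT_*+4\pi^2n^2}.
\]
Choose $\hat\vartheta$ so that $\psi_{\hat\vartheta}$ is closest to the learner's output in trace distance. Overlaps within the family are positive, so $|\hat\vartheta-\vartheta|^2\le2(1-\braket{\psi_{\hat\vartheta}}{\psi_\vartheta}^2)$. By the triangle inequality, the mean of this is at most $8\epsilon_0$. Rearranging proves the claim.
\end{proof}

%--------------------------------------------------
\section{Search analysis: dark-state dynamics and drift}\label{sec:search}
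%--------------------------------------------------

In this section we ignore halting and study one run together with the kick that follows it. We assume $\tilde\epsilon>0$, and $\Delta$ denotes the change caused by the kick.

\subsection{What one run length reveals}

Put $p:=\tilde\epsilon$ for Rules A and B, and $p:=v_0+(1-v_0)\tilde\epsilon$ for Rule C. In all cases
\begin{equation}
p=p_0+\theta\epsilon\le1,\qquad 0\le p_0\le v,\qquad \tfrac12\le\theta\le1,
\end{equation}
where $p_0$ and $\theta$ do not depend on the state. Define
\begin{equation}
\zeta:=\kappa p^{\sigma},\qquad h_p:=h\,(v_0/p)^\alpha,\qquad \delta:=t_0+\frac{|t_1|}{\kappa\sqrt p}+t_2 .
\end{equation}
The random variable $\delta$ measures the steering move against the current error scale.

\begin{lemma}[Moments of the kick]\label{lem:moments}
We have $\E[t_0]=h_p$, $\E[t_1]=h_p\zeta$ and $\E[t_2]=h_p|\zeta|^2$. Moreover,
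\begin{equation}
0\le t_0,t_2\le h,\qquad \delta\sqrt p\le Ch,\qquad \E[\delta]\le Ch_p,\qquad \E\min\{\delta,\delta^2\}\le C\kappa^3\nu h_p .
\label{eq:moments}
\end{equation}
\end{lemma}

\begin{proof}---The binomial series gives $\sum_\ell p(1-p)^\ell g_\lambda(\ell)=p^\lambda$, an instance of unbiased estimation under inverse sampling~\cite{DeGroot1959}. For Rule C, $\min\{L,L'\}$ is geometric with parameter $p$. Hence $\E\,\tilde g_\lambda(L)=p^\lambda$ for all three rules, which gives the means. From $|1-\lambda/j|^2\le\exp(-2\Re\lambda/j+|\lambda|^2/j^2)$ we also get $|g_\lambda(\ell)|\le C(\ell+1)^{-\Re\lambda}$ for $|\lambda|\le2$.

\smallskip\noindent{\bf Rules A and B.} Here $t_0=h=h_p$ and $t_2\in\{0,\kappa^2h\}$. Thus $\delta\le Ch(1+\xi)$ with $\xi:=[p(L+1)]^{-1/2}\le p^{-1/2}$. Since $\Prob(\xi>\tau)\le\tau^{-2}$, we obtain $\E[\delta]\le Ch$ and $\E\min\{\delta,\delta^2\}\le Ch^2\ln(1/h)$. Finally, $h\ln(1/h)$ is at most $C\kappa^7$ for Rule A and at most $C\kappa^7/n$ for Rule B.

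\smallskip\noindent{\bf Rule C.} The function $g_{-1/2}$ is positive and increasing, so $0\le\tilde g_{-1/2}\le\E\,g_{-1/2}(L')=v_0^{-1/2}$. Also $|g_i|\le C$ and $0\le g_{1/2}\le1$. Since $p\ge v_0$, we get $\delta\le t_0+Ch_p\le Ch$. Hence $\E[\delta]\le Ch_p$ and $\E[\delta^2]\le Chh_p$.
\end{proof}

Consequently $\E[\hat G_L]=h_p\hat H$, where $\hat H$ is Eq.~(\ref{eq:G}) with $(t_0,t_1,t_2)$ replaced by $(1,\zeta,|\zeta|^2)$. This operator annihilates the \emph{dark state} $\ket{e_0}+\zeta\ket{e_1}$.

\subsection{A corrected Lyapunov function}

With $\cN:=1+|\zeta|^2$, introduce the dark and bright amplitudes
\begin{equation}
s:=\frac{a+\bar\zeta u}{\sqrt\cN},\quad y:=\frac{u-\zeta a}{\sqrt\cN},
\qquad\text{so that}\qquad
a=\frac{s-\bar\zeta y}{\sqrt\cN},\quad u=\frac{\zeta s+y}{\sqrt\cN}.
\label{eq:sy}
\end{equation}
Put $x:=(y,z)\in\mathbb C^2$, $S:=p^is$ and $Y:=\bar Sx$, and let
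\begin{equation}
D:=|s|^2,\qquad W:=1-D=|x|^2+|w|^2,\qquad m^2:=D+|x|^2,\qquad r:=m\sqrt p .
\end{equation}
Thus $W$ is the population outside the dark state. By Eq.~(\ref{eq:sy}), $|y|$ and $|u|$ differ by at most $\kappa\sqrt p$. This gives $W\le2\epsilon+2\kappa^2p$ and $\epsilon\le2W+2\kappa^2p$. Hence
\begin{equation}
W\le Cp,\qquad p\le C(W+v),\qquad W\le v\ \Rightarrow\ \epsilon\le3v,\qquad |u|,|x|\le Cr .
\label{eq:compare}
\end{equation}
The last bound follows from $|u|,|x|\le C\min\{m,\sqrt p\}$ and $m^2+2p\ge1$.

To leading order, steering and draining move $x$ by the matrix $\mathsf A:=\mathsf A_0-\Pi$, where
\begin{equation}
\mathsf A_0:=-i\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad \Pi:=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\end{equation}
If $\mathsf Ax=\lambda x$ with $x\ne0$, then $|x|^2\Re\lambda=-|z|^2$, and $z=0$ would force $y=0$. So both eigenvalues have negative real part. We may therefore define real quadratic forms on $\mathbb C^2=\mathbb R^4$ by
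\begin{gather}
\varphi(Y):=-4\Re(\bar\sigma Y_1)\,\Im(Y_1+Y_2),\nonumber\\
P(x):=\int_0^\infty|e^{\tau\mathsf A}x|^2d\tau,\qquad
Q(Y):=\int_0^\infty\Big[\varphi(e^{\tau\mathsf A}Y)+\tfrac12|e^{\tau\mathsf A}Y|^2\Big]d\tau .
\end{gather}
These forms are independent of $d$ and $\kappa$, and $P$ is positive definite. Writing $\partial F[\,\cdot\,]$ for a directional derivative, we have
\begin{equation}
\partial P(x)[\mathsf Ax]=-|x|^2,\qquad \partial Q(Y)[\mathsf AY]=-\varphi(Y)-\tfrac12|Y|^2 .
\label{eq:lyap}
\end{equation}

One sign is essential. Since $\Re(\bar\sigma Y_1)=\frac12\Re Y_1+\Im Y_1$, the form $\varphi$ has trace $-4$, so the right side of the second identity has trace $2$. Since $\mathsf A+\mathsf A^\dagger=-2\Pi$, the left side has trace $-2$ times the trace of $Q$ on the second complex coordinate. The latter trace is therefore $-1$, that is,
\begin{equation}
\frac1{2\pi}\int_0^{2\pi}Q(0,e^{i\phi})\,d\phi=-\frac12 .
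\label{eq:sign}
\end{equation}

Our Lyapunov function is
\begin{equation}
V:=W+\cQ,\qquad \cQ(S,x):=\theta\kappa^2Q(\bar Sx)+\kappa^2P(x)^2+\frac\mu\kappa P(x),
\end{equation}
with $V:=0$ when $p=0$. It depends only on $(a,u,z)$. Put
\begin{equation}
\varrho:=\kappa^2m^2+\mu/\kappa\le2\kappa^2,\qquad \cE:=\varrho|x|^2 .
\end{equation}
Then $|\cQ|\le C\cE$ and $\cQ\ge-C\kappa^2D$, so
\begin{equation}
W/2\le V\le2W,\qquad 1-V\le2D .
\label{eq:VW}
\end{equation}

Let $R_*:=\kappa^4n$, and define $V_*<1$ by $V_*+v=R_*(1-V_*)$. Then $1-V_*=(1+v)/(1+R_*)\ge1/n$. We call a state \emph{active} if $V<V_*$. By Eq.~(\ref{eq:VW}), an active state satisfies
\begin{equation}
\frac1n\le2D,\qquad \frac Wn\le4\kappa^4D,\qquad \frac{\mu W}{n}\le4\kappa^4\nu DW .
\label{eq:active}
\end{equation}
The third bound follows from the second by writing $W=DW+W^2$ and using $\mu\in\{0,\kappa^4\}$.

\subsection{Drift under steering, draining, and pumping}

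Let $\cD_{\rm D}$ and $\cD_{\rm P}$ denote $\E[\Delta V+n(\Delta V)^2]$, given that the move is {\bf D} or {\bf P}. Define $\cD_{\rm S}$ in the same way for {\bf S}, but with the indicator of $\{\delta\le1\}$ inside the expectation. In this subsection the state is active. We call a term \emph{negligible}, and write it as $\mathrm{neg}$, if it is at most
\begin{equation}
C\kappa\,h_p\big(\cE+\kappa^2\nu Dp\big).
\end{equation}

\begin{lemma}[Steering]\label{lem:steer}
$\cD_{\rm S}\le h_p\big(\theta\kappa^2\varphi(Y)+\partial_x\cQ[\mathsf A_0x]\big)+\mathrm{neg}$.
\end{lemma}

\begin{proof}---We first replace the kick by its mean generator, and then differentiate along the mean flow.

\smallskip\noindent{\bf Linearization.} Along $e^{-i\tau\hat G_L}\ket\chi$, $0\le\tau\le1$, both $w$ and $m$ are constant, and $|\dot p|\le2|t_1||u+z|\le4|t_1|\sqrt{p(\tau)}$. Hence
\begin{equation}
\big|\sqrt{p(\tau)}-\sqrt p\,\big|\le2\kappa\delta\sqrt p .
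\label{eq:sqrtp}
\end{equation}
Suppose $\delta\le1$, so that $p(\tau)$ is comparable to $p$. For $j=1,2$, Eqs.~(\ref{eq:G}) and (\ref{eq:compare}) show that the $j$th derivative of $a$ is $O(\delta^jm)$ and that those of $u$ and $z$ are $O(\delta^jr)$. The $j$th derivatives of $p$, $x$ and $S$ are then $O(\delta^jp)$, $O(\delta^jr)$ and $O(\delta^j)$, respectively. Now $V-|w|^2$ is a real polynomial in $(S,x)$ with bounded coefficients, and each of its terms has degree at least two in $x$. Therefore
\[
\Delta V=\dot V_G+O(\delta^2r^2),\qquad \dot V_G=O(\delta r|x|),
\]
where $\dot V_G$ is the derivative at $\tau=0$. The second estimate holds for every $\delta$.

The derivative is linear in the generator, so $\E[\dot V_G]=h_p\dot V_H$. By Eq.~(\ref{eq:moments}), $n\delta^2r^2\le C\kappa^8\delta m^2$. Thus
\begin{align*}
\cD_{\rm S}-h_p\dot V_H&\le Cr^2\,\E\min\{\delta,\delta^2\}+C\kappa^8m^2|x|^2\,\E[\delta]\\
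&\le Ch_p\big[\kappa^3\nu p\,(D+|x|^2)+\kappa^6\cE\big].
\end{align*}
This is negligible, because Eq.~(\ref{eq:active}) gives $\nu|x|^2\le(2D+\mu)|x|^2\le2\cE/\kappa^2$.

\smallskip\noindent{\bf Mean flow.} Under $\hat H$ we have $\dot a=i\bar\zeta(\sqrt\cN y+z)$, $\dot u=-i(\sqrt\cN y+z)$ and $\dot z=-i\sqrt\cN y$. Using $\zeta s=\kappa\sqrt p\,S$ and Eq.~(\ref{eq:sy}),
\begin{equation}
\dot p=2\theta\Im\big[\bar\zeta\bar a(\sqrt\cN y+z)\big]=2\theta\kappa\sqrt p\,\big[\Im(Y_1+Y_2)+O(\kappa m|x|)\big].
\label{eq:pdot}
\end{equation}
In particular $\dot p/p=O(\kappa)$ and $\dot\zeta=\sigma\zeta\dot p/p=O(\kappa^2|x|)$. Differentiating Eq.~(\ref{eq:sy}) gives
\[
\dot s=\frac{y\dot{\bar\zeta}+is\Im(\zeta\dot{\bar\zeta})}{\cN},\qquad
\dot y=-i(\cN y+\sqrt\cN z)-\frac{s\dot\zeta+iy\Im(\zeta\dot{\bar\zeta})}{\cN}.
\]
Hence $\dot x=\mathsf A_0x+O(\kappa|x|)$ and $\dot S=O(\kappa m)$, so $\dot\cQ=\partial_x\cQ[\mathsf A_0x]+O(\kappa\cE)$. Finally, by Eq.~(\ref{eq:pdot}),
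\[
\dot W=-2\Re(\bar s\dot s)=-\frac{2\kappa\,\dot p}{\cN\sqrt p}\Re(\bar\sigma Y_1)=\theta\kappa^2\varphi(Y)+O(\kappa\cE).
\]
Adding $\dot W$ and $\dot\cQ$ proves the lemma.
\end{proof}

The next two lemmas use the uniformity of $\ket w$. Its component $w_\circ$ along any fixed unit vector of the reservoir has a phase-invariant law, with $\E|w_\circ|^2=|w|^2/(n-2)$ and $\E|w_\circ|^{2j}\le C(|w|^2/n)^j$ for $j\le4$.

\begin{lemma}[Draining]\label{lem:drain}
$\cD_{\rm D}\le-h_p\big(\partial_x\cQ[\Pi x]+\kappa^2D|w|^2/(4n)\big)+\mathrm{neg}$.
\end{lemma}

\begin{proof}---Condition on $L$, which is independent of the direction of $\ket w$, and write $t:=t_0$. The move fixes $S$, $y$ and $W$, and $\Delta z=-tz+\sqrt{2t-t^2}\,w_\circ$. Put $b^2:=t^2|x|^2+tW/n$, so that $\E|\Delta z|^{2j}\le Cb^{2j}$ for $j\le4$. Eq.~(\ref{eq:active}) and $t\le h\le\kappa^8/n$ give
\begin{equation}
nb^2\le2t,\qquad b^2\le4\kappa^4tm^2,\qquad \varrho b^2\le\cE+C\kappa^2\nu Dp,\qquad \frac\mu\kappa b^2\le C\kappa t\,(\cE+\kappa^2\nu Dp).
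\label{eq:b}
\end{equation}
Expand the quadratic forms. Phase invariance and Eq.~(\ref{eq:sign}) yield
\begin{align*}
\E[\Delta Q]&=-t\,\partial Q[\Pi Y]+O(t^2|Y|^2)-\frac{2t-t^2}{2}\,\frac{D|w|^2}{n-2},\\
\E[\Delta P]&=-t\,\partial P[\Pi x]+O(b^2),\\
\E[\Delta(P^2)]&=-t\,\partial(P^2)[\Pi x]+O\big(b^2(|x|^2+b^2)\big).
\end{align*}
Also $|\Delta V|\le C(\varrho+\kappa^2|\Delta z|^2)\,|\Delta z|\,(|x|+|\Delta z|)$ and $\kappa^2b^2\le\varrho$. Hence $n\E(\Delta V)^2\le Cn\varrho^2b^2(|x|^2+b^2)$. By the first two bounds in Eq.~(\ref{eq:b}), this term and the remainders above contribute at most
\[
C\kappa^2t\,(\cE+\varrho b^2)+C(\mu/\kappa)b^2 .
\]
By the last two bounds, this is at most $C\kappa t(\cE+\kappa^2\nu Dp)$. Average over $L$, using $\E[t]=h_p$ and $\theta\ge1/2$.
\end{proof}

\begin{lemma}[Pumping]\label{lem:pump}
$\cD_{\rm P}\le-\frac12h_p\kappa^2\mu D|w|^2+\mathrm{neg}$.
\end{lemma}

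\begin{proof}---Only Rule A needs a proof, and there $h_p=h$. Put $w_k:=\braket{\tilde f_k}{w}$. Given $\ket\chi$, the label equals $k$ with probability
\[
\frac{(1-q')\,\big|u+\omega^kz+\sqrt{n-2}\,w_k\big|^2+q|a|^2}{np}.
\]
Average over the label and over $\ket w$. Phase invariance and $\sum_k\omega^k=0$ give
\[
\E[w_k]=\frac{\gamma u}{\sqrt{n-2}},\qquad \gamma:=\frac{(1-q')|w|^2}{p}\le1 .
\]
The displayed probability is at most $C(1/n+|w_k|^2/p)$, so $\E|w_k|^{2j}\le C(p/n)^j$ for $j=1,2$. Since $0\le1-\cos\eta\le\mu^2h^2n\le\kappa^8\mu h$, we obtain
\[
\E[\Delta u]=\mu h\,\big(\gamma+O(\kappa^8)\big)u,\qquad \E|\Delta u|^{2j}\le C(\mu^2h^2p)^j ,
\]
where the coefficient of $u$ is real.

The move fixes $a$ and $z$, hence also $p$ and $\zeta$. As a function of $u$, $V=1-|s|^2+\cQ$ is a real polynomial with bounded coefficients and gradient $O(m)$. By Eq.~(\ref{eq:sy}),
\[
\partial_uV[u]=-\frac2\cN\big(|\zeta s|^2+\Re(\bar\zeta\bar sy)\big)+O\big(\kappa^2|x|(|\zeta s|+|x|)\big).
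\]
This is at most $-\kappa^2pD+C|x|^2$, and its modulus is at most $C(pD+|x|^2)$. The first-order part of $\E[\Delta V]$ is therefore at most
\[
-\tfrac12h\kappa^2\mu D|w|^2+C\mu h\,(|x|^2+\kappa^8pD).
\]
The Taylor remainder and $n\E(\Delta V)^2$ together are at most $C\mu^2h^2p\,(1+nm^2)\le C\kappa^8\mu^2h\,p\,m^2$, where we used $nm^2\ge1/2$. All error terms are negligible, because $\mu|x|^2\le\kappa\cE$ and $\mu\le\nu$.
\end{proof}

\begin{proposition}[Dark-state drift]\label{prop:drift}
In every active state,
\begin{equation}
\cD_{\rm S}+\cD_{\rm D}+\cD_{\rm P}\le\kappa^2\nu h_p\,D\,(-cW+C\kappa p).
\label{eq:drift}
\end{equation}
\end{proposition}

\begin{proof}---Since $\mathsf A$ is complex linear, $\bar S\mathsf Ax=\mathsf AY$. Eq.~(\ref{eq:lyap}) then gives
\[
\theta\kappa^2\varphi(Y)+\partial_x\cQ[\mathsf Ax]=-\Big(\tfrac12\theta\kappa^2D+2\kappa^2P(x)+\frac\mu\kappa\Big)|x|^2\le-c\,\cE .
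\]
By {\bf Lemmas~\ref{lem:steer}--\ref{lem:pump}}, the sum is thus at most $-ch_p(\cE+\kappa^2\nu D|w|^2)+\mathrm{neg}$. For small $\kappa$, the part of $\mathrm{neg}$ proportional to $\cE$ is absorbed. Now use $\cE\ge\kappa^2\nu D|x|^2$ and $W=|x|^2+|w|^2$.
\end{proof}

\subsection{Global drift: large kicks and restarts}

It remains to handle inactive states and the rare large kicks caused by unusually short runs. Put $R:=(V+v)/(1-V)$ in active states and $R:=R_*$ otherwise, and define
\begin{equation}
Z:=\ln R+\frac{R}{R_*}\ln d\ \in\ [\ln v,\ 2\ln d].
\end{equation}

\begin{proposition}[Global drift]\label{prop:global}
For the complete kick, $\E[\Delta Z]\le-c_\kappa\nu h_p$ if $W>v$, and $\E[\Delta Z]\le C_\kappa h$ if $W\le v$.
\end{proposition}

\begin{proof}---In the first three steps the state is active, so $R\ge V+v\ge cp$. Primes denote values after the kick.

\smallskip\noindent{\bf Ordinary moves.} If $V'\le V_*$, then
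\[
\Delta R=\frac{1+v}{(1-V)^2}\Big(\Delta V+\frac{(\Delta V)^2}{1-V'}\Big)\le\frac{1+v}{(1-V)^2}\big(\Delta V+n(\Delta V)^2\big).
\]
The resulting inequality persists for $V'>V_*$, where its left side is constant and its right side increases. Since $Z$ is concave and increasing in $R$,
\[
\Delta Z\le J\big(\Delta V+n(\Delta V)^2\big),\qquad J:=\Big(\frac1R+\frac{\ln d}{R_*}\Big)\frac{1+v}{(1-V)^2}.
\]
Apply Eq.~(\ref{eq:drift}). If $W>v$, then $p\le CW$, and Eq.~(\ref{eq:VW}) gives $JDW\ge DW/[(V+v)(1-V)]\ge1/6$. The moves counted in Eq.~(\ref{eq:drift}) then contribute at most $-c\kappa^2\nu h_p$ to $\E[\Delta Z]$. If $W\le v$, then $J\le C_\kappa/v$ and $p\le Cv$, and they contribute at most $C_\kappa h$.

\smallskip\noindent{\bf Large steering moves.} If $\delta>1$, Eqs.~(\ref{eq:sqrtp}) and (\ref{eq:moments}) give $p'\le4\delta^2p\le Ch^2$. So $V'\le1/2$ and $R'\le C(\delta^2p+v)$. It follows that $R'\le C\delta^2R$ and $R'\le C\kappa^5$, whence $\Delta Z\le C\delta$. These moves contribute at most $C\,\E\min\{\delta,\delta^2\}\le C\kappa^3\nu h_p$.

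\smallskip\noindent{\bf Unwanted restarts.} A restart has probability at most $p\pi_R$ and raises $Z$ by at most $2\ln d+\ln(C/p)$. It contributes at most $C\pi_R\ln d\le C\kappa^3\nu h_p$. For small $\kappa$, the three contributions prove the claim for active states.

\smallskip\noindent{\bf Inactive states.} Here $Z$ is maximal, so no move increases it. Since $V\ge V_*\ge\kappa^4$, we have $W>v$ and $p\ge\tilde\epsilon\ge p-v_0\ge c\kappa^4$. A restart thus has probability at least $c_\kappa\pi_R$, and it makes $\ket\chi$ Haar distributed. For the new state, consider the events
\[
|a|^2\ge\frac{\epsilon}{\kappa^5n},\qquad |u|^2+|z|^2\le\frac{4\epsilon}{n}.
\]
They are independent. The first has probability $(1+\kappa^{-5}/n)^{-n}\ge c_\kappa$, and the second has probability at least $1/2$ by Markov's inequality. When both hold, $m^2\le2|a|^2$ and $D\ge|a|^2/2$, so $1-V\ge D-C\kappa^2m^2\ge|a|^2/4$. Then
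\[
\frac{V+v}{1-V}\le\frac{C(\epsilon+v)}{|a|^2}\le C\kappa^5n\le\frac{R_*}2,
\]
and $Z$ has fallen by at least $\frac12\ln d$. Hence $\E[\Delta Z]\le-c_\kappa\pi_R\ln d$. This proves the claim, because $h_p\le C_\kappa hv_0^\alpha$ in inactive states.
\end{proof}

%--------------------------------------------------
\section{Sample complexity: optimal rates and noise threshold}\label{sec:main}
%--------------------------------------------------

{\bf Proposition~\ref{prop:global}} measures progress per failure. A concave change of potential converts it into progress per copy.

\begin{theorem}[Run-length learning at the optimal rate]\label{thm:main}
There are absolute constants $\kappa,C_0>0$ with the following property. Let $d\ge4$, $M_H\ge\ln d$, $q\le\kappa^5$ and $q'\le1/4$, and put $\varepsilon=(\ln d)/M_H$. For every pure state $\ket\psi\in\mathbb C^d$,
\begin{equation}
\E[T]\le C_0\,e^{C_0qM_H}\times
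\begin{cases}
d\,(\varepsilon^{-1}+\ln d)&\text{for Rule A},\\[2pt]
d^2\ln d\;(\varepsilon^{-1}+\ln d)&\text{for Rule B},\\[2pt]
d^2\,(\varepsilon^{-1}+\varepsilon^{-1/2}\ln d)&\text{for Rule C}.
\end{cases}
\label{eq:main}
\end{equation}
For each rule and every $\tau>0$,
\begin{equation}
\E[\epsilon_T]\le C_0(\varepsilon+q),\qquad
\Prob\Big(\epsilon_T\ge C_0(\varepsilon+q)+\frac{4\tau}{M_H}\Big)\le e^{-\tau}.
\label{eq:accuracy}
\end{equation}
\end{theorem}

\begin{proof}---For the analysis, let the terminal run continue to its first failure and apply one fictitious kick. If $\tilde\epsilon=0$, leave the state unchanged instead. Whether a given run is started depends only on earlier runs, so one-step estimates may be summed over all started runs. Call a run \emph{near} if $\epsilon\le3v$, and \emph{far} otherwise.

\smallskip\noindent{\bf Certification cost.} A near run has $\tilde\epsilon\le4v$, so it is terminal with probability at least $e^{-8vM_H}$. At most one run is terminal. The mean number of near runs is therefore at most
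\begin{equation}
e^{8vM_H}=d^{8\kappa^5}e^{8qM_H}\le\sqrt d\,e^{8qM_H}.
\label{eq:near}
\end{equation}
Each uses at most $M_H$ copies, and $\sqrt d\,M_H\le d/\varepsilon$.

\smallskip\noindent{\bf Search cost.} A far run has $W>v$ by Eq.~(\ref{eq:compare}), and $v\le p\le4\tilde\epsilon$. Its mean cost is thus at most $4/p$. Put $\beta:=1-\alpha$ and
\[
\Phi(Z):=Z-e^{-\beta Z}/\beta .
\]
This function is concave and increasing. It varies by at most $C(v^{-\beta}+\ln d)$ over the range of $Z$.

In a far run, $\Phi'(Z)=1+e^{-\beta Z}\ge c_\kappa p^{-\beta}$. Indeed, if $V\le1/2$, then $R\le Cp$ and $Z\le\ln p+C_\kappa$, while if $V>1/2$, then $p\ge c$. Concavity and {\bf Proposition~\ref{prop:global}} now give
\[
\E[\Delta\Phi]\le
\begin{cases}
-c_\kappa\,\nu hv_0^\alpha/p&\text{in a far run},\\
C_\kappa\,hv^{-\beta}&\text{in a near run}.
\end{cases}
\]
Sum over those of the first $j$ runs that are started, and let $j\to\infty$. With Eq.~(\ref{eq:near}), $h\sqrt d\le1$ and $v\ge v_0$, we obtain
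\[
\E\sum_{\text{far runs}}\frac1p\le\frac{C_\kappa\,e^{8qM_H}}{\nu h}\Big(\frac1{v_0}+\frac{\ln d}{v_0^\alpha}\Big).
\]
The factor $(\nu h)^{-1}$ is at most $C_\kappa d$, $C_\kappa d^2\ln d$ and $C_\kappa d^2$ for Rules A, B and C, respectively. Fixing $\kappa$ and adding the two costs proves Eq.~(\ref{eq:main}).

\smallskip\noindent{\bf Accuracy.} These estimates give $\E[T]/M_H\le C_\kappa d^3e^{8qM_H}$ for all three rules. {\bf Lemma~\ref{lem:cert}} then yields the tail bound in Eq.~(\ref{eq:accuracy}). Integrating it gives the mean, after enlarging $C_0$.
\end{proof}

\begin{remark}[Optimality]\label{rem:opt}
Let $qM_H=O(1)$, so that the mean infidelity is $O(\varepsilon)$. Rule A uses $O(d/\varepsilon)$ copies for $\varepsilon\le1/\ln d$, and Rule C uses $O(d^2/\varepsilon)$ copies for $\varepsilon\le1/\ln^2d$. These match {\bf Proposition~\ref{prop:lower}} with $K=d$ and $K=2$, although that bound allows unlimited memory and noiseless records.
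\end{remark}

\begin{remark}[The noise threshold is attained]
Theorem~4 of Ref.~\cite{Bang2026} states that $\E[T]\ge[(1-q)^{-M_H}-1]/q$ under run-length halting, even with perfect control. Exponential growth in $qM_H$ is therefore unavoidable. Eq.~(\ref{eq:main}) supplies the converse: below the threshold, corrupted feedback changes the bound on the whole search by only a constant factor, uniformly in $d$.
\end{remark}

%--------------------------------------------------
\section{Information-theoretic and physical interpretation}\label{sec:interpretation}
%--------------------------------------------------

The following picture is informal and is not used in the proofs.

\medskip\noindent\textbf{Direction without memory.} A run length reports only the size of the error. The steering Hamiltonian makes the bright amplitude circulate around a dark state that is slightly displaced from $\ket f$, and this circulation modulates the size. The modulation in turn moves the dark state along its spiral. For the correct handedness, that motion damps the circulation. The effect is recorded in the trace of $\varphi$, which equals $-4\Im\sigma$ and would vanish for a real exponent. Draining then brings the remaining error amplitudes into contact with the damped levels.

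\medskip\noindent\textbf{Origin of the two rates.} With one bit per copy, the damped levels hold a fraction of about $1/d$ of the error. A step of size $h$ thus gains $h/d$ in relative terms and adds noise $h^2$, which sets $h\sim1/d$. Halving the error takes about $d^2$ failures, each costing $1/\epsilon$ copies, and the last halving dominates the total. With labels, the displacement $\zeta\ket{e_1}$ serves as a local oscillator at all failure detectors at once. Every failure then carries phase information about the reservoir, and one factor of $d$ disappears.

%--------------------------------------------------
\section{Discussion}\label{sec:discussion}
%--------------------------------------------------

\subsection{Summary of contributions}

We have given explicit kicks under which the SSML architecture learns every pure state and halts with a valid certificate. The number of copies is optimal up to an absolute constant in both measurement models, and label noise is tolerated up to the threshold identified in Ref.~\cite{Bang2026}. In the accuracy range of {\bf Remark~\ref{rem:opt}}, a stored record, a clock and an estimator together can save only a constant factor over a run-length counter.

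\subsection{Limitations and future directions}

The theorem concerns the redesigned kicks and makes no claim about the original isotropic rule. Our constants are very large and have not been optimized, so the result establishes scaling rather than a practical advantage at small $d$. We also assume exact unitaries and fresh Haar randomness, and we do not count gate complexity.

Two quantitative questions remain. Rule C uses $M_H$, whereas Rule B does not and pays a factor $\ln d$; we do not know whether a one-bit rule independent of $M_H$ can avoid this factor. We also do not know whether the second terms in Eq.~(\ref{eq:main}), which come from the initial search, are necessary for run-length learners.

\end{document}
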